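# Learning a Shared Linear Representation with Task-Specific Covariances: Overparameterization Debiasing and Its Optimal Cost in Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of an $r$-dimensional linear representation shared by many regression tasks in $\mathbb R^d$. Each task has $n\ll d$ examples and its own unknown Gaussian input covariance, of condition number at most $\kappa$. Efficient consistent methods were known for isotropic inputs, or for $n\gtrsim d$. We propose an algorithm that debiases the small fit of each task and offsets the added variance with more tasks. For fixed $\kappa$, large $r$ and diverse tasks, it runs in polynomial time and reaches accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ tasks as soon as $n\ge r+1$. No method attains this rate when $n\le r$. For $n$ well below $r$, we show that $(r/n)^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ tasks are necessary and sufficient, up to a factor polynomial in $d$. At high accuracy we also find the exact constant in this exponent.

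## 1 Introduction

Multi-task learning is attractive because many small datasets can replace one large dataset. Its basic theoretical model is a collection of linear regressions whose parameter vectors lie in a common $r$-dimensional subspace. If all the inputs are isotropic, this subspace can be learned efficiently from two examples per task [8, 9, 13].

Tasks collected from different populations, however, have different input covariances. Zhang et al. [18] showed that even mild anisotropy biases the standard algorithms, and that adding tasks does not remove the bias. Their remedy whitens each task, which takes at least $d$ examples per task. With that many examples a task can already be fitted alone. To our knowledge, the following questions have remained open: *Can the representation be learned efficiently when each task has its own covariance and far fewer than $d$ examples? How many examples per task does the parametric rate require? How many tasks are needed when there are fewer?*

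Our starting point is the work of Boharon and Dar [2] on transfer from multiple pretrained models. They use the fact that a random rank-$n$ projection in $\mathbb R^p$ has mean $(n/p)I$. An overparameterized fit is therefore attenuated, and averaging many fits preserves the attenuation. They remove this bias first, at the expense of variance, and then reduce the variance by using more models.

We use this idea in both directions. Our algorithm replaces their scalar correction with a polynomial one, applied inside a small candidate subspace. Each degree of the polynomial multiplies the variance by roughly the overparameterization level $r/n$. Our lower bound chains many random projections, so that their attenuation factors multiply. It shows that every method must pay this variance.

The results are as follows.

- **The representation can be learned efficiently without whitening or a given initialization.** The number of examples per task does not depend on $d$, and the number of tasks is linear in $d$.
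- **The parametric rate begins exactly at $n=r+1$**, for fixed $\kappa$ and large $r$. This is where a task becomes underparameterized within the representation.
- **Well below this threshold, the number of tasks is quasi-polynomial, and debiasing attains the optimal exponent.** For example, $\kappa=4$, $n=\lceil\sqrt r\rceil$ and $\varepsilon=1/r$ require $r^{\Omega(\log r)}$ tasks, whereas polynomially many suffice for isotropic inputs.

## 2 Related Works

**Few Examples per Task:** Spectral and alternating methods were analyzed for isotropic inputs in [5, 8, 9, 14, 16]. Niu et al. [13] obtain minimax rates and allow different covariances, but they place the low-rank structure on the products $\Sigma\beta$ rather than on the parameters $\beta$. Cai et al. [3] study how the smallest eigenvalue of the task covariance governs the rate. Trace-norm methods [12] are efficient for general inputs, but their bounds do not vanish as tasks are added at fixed $n$.

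**Task-Specific Input Distributions:** The subspace guarantees in [7, 15, 18] need $n\gtrsim d$. Zhang et al. [19] reduce this to roughly $r$ examples per task for a nonconvex empirical risk minimizer, without an efficient algorithm. Aliakbarpour et al. [1] also give statistical guarantees with slightly more than $r$ examples per task. We provide an efficient algorithm in this range and quantify the cost of going below it.

**Debiasing and Other Tools:** Unbiased estimates of polynomials in an unknown covariance were used by Kong and Valiant [10]. Multiplying estimates from two halves of a task appears in [9]. Greedy growth of a shared subspace appears in [17], and our refinement step resembles that of [5]. Projecting out task-specific coefficients is classical for panel data [4], and completeness arguments are classical for semiparametric mixtures. Our hard instance adapts the tridiagonal quadratic of Nemirovski and Nesterov.

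## 3 Problem Formulation and Notations

**Tasks' definitions.** A task is a pair $\theta=(\beta,\Sigma)$. Its examples are independent and satisfy
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle x,\beta\rangle+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2),$$
with $\xi$ independent of $x$ and $\sigma\le1$. We draw $m$ tasks independently from an unknown distribution. From each we observe $n$ examples, written $(X,\mathbf y)$. The dependence between $\beta$ and $\Sigma$ is arbitrary.

**Assumption 3.1.** There is an $r$-dimensional subspace $V\subset\mathbb R^d$ such that, almost surely, $\beta\in V$, $\|\beta\|\le1$ and $\kappa^{-1}I\preceq\Sigma\preceq I$.

**Assumption 3.2 (Task diversity).** The matrix $M=\mathbb E\beta\beta^T$ satisfies $M\succeq\lambda P_V$ for some $\lambda>0$.

Here $P_V$ is the orthogonal projector onto $V$, and necessarily $\lambda\le1/r$. Throughout, $r\ge2$, $d\ge2r$, $\kappa\ge4$ and $0<\varepsilon\le1/2$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\mathbb E_\theta$ is expectation given the task. Set
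$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell_\varepsilon=\frac{\log(1/\varepsilon)}{\log(1/q)}\asymp\sqrt\kappa\,\log(1/\varepsilon).$$

**Learning goal.** The loss of a subspace $U$ is $\mathcal L(U)=\mathbb E\|(I-P_U)\beta\|^2$. Under Assumption 3.2 and for $\dim U=r$,
$$\mathcal L(U)\ge\lambda\|(I-P_U)P_V\|_F^2=\tfrac\lambda2\|P_U-P_V\|_F^2.\tag{1}$$
Let $m^*(\varepsilon)$ be the least $m$ for which some learner outputs an $r$-dimensional $U$ with $\mathcal L(U)\le\varepsilon^2$, with probability at least $2/3$, under every task distribution satisfying both assumptions.

**Heads.** Let $B$ be an orthonormal basis of $U$. The optimal head of a task, its error and its residual gradient are
$$\omega_U=(B^T\Sigma B)^{-1}B^T\Sigma\beta,\qquad e_U=\beta-B\omega_U,\qquad g_U=\Sigma e_U.$$
The excess risk of $U$ is $\mathcal R(U)=\mathbb E\|e_U\|_\Sigma^2$, where $\|v\|_\Sigma^2=v^T\Sigma v$. Since $B\omega_U$ is the $\Sigma$-orthogonal projection of $\beta$ onto $U$,
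$$g_U\perp U,\quad \|g_U\|\le\|e_U\|_\Sigma\le1,\quad\|\omega_U\|^2\le\kappa,\quad \mathcal R(U)\le\mathcal L(U)\le\mathbb E\|e_U\|^2\le\kappa\mathcal R(U).\tag{2}$$
Given the task, the residual $y-\langle x,B\omega_U\rangle$ is a centered Gaussian of variance at most 2, independent of $B^Tx$.

### 3.1 The Proposed Debiasing of Overparameterized Heads

Suppose that $\dim U\le D$ and that $N$ examples of a task are available. When $N<\dim U$, the minimum-norm head is attenuated by a matrix that depends on the unknown $\Sigma$, so a scalar correction is insufficient.

Choose a degree $\ell\le N$ and form $\ell$ disjoint groups of $\lfloor N/\ell\rfloor$ examples. Let $\widehat S_i$ be the empirical second-moment matrix of $(B^Tx,y)$ in group $i$, and let $P$ set the last coordinate to zero. Let $t_1,\dots,t_\ell$ be the Chebyshev nodes of $[1/\kappa,1]$. Define the debiased head $\widehat\omega$ by
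$$\binom{-\widehat\omega}{1}=\frac1{\ell!}\sum_{\pi}\Big(I-\frac{P\widehat S_{\pi(\ell)}}{t_\ell}\Big)\cdots\Big(I-\frac{P\widehat S_{\pi(1)}}{t_1}\Big)\binom01,\tag{3}$$
where the sum is over all permutations of the groups. Each factor is a gradient step on one group.

**Lemma 3.3.** The estimator (3) can be computed in time $2^\ell\,\mathrm{poly}(N,d)$, and
$$\|\mathbb E_\theta\widehat\omega-\omega_U\|\le2\sqrt\kappa\,q^\ell,\qquad\mathbb E_\theta\|\widehat\omega\|^2\le(C+CD/N)^\ell.$$
If $N\ge2D+1$, the ordinary least squares head is unbiased and has second moment at most $3\kappa$.

The proof is in Appendix B.

## 4 The General Case: Learning without Task Diversity

Debiasing in the whole space would multiply the variance by $d/n$ per degree. Algorithm 1 works instead in subspaces of dimension $O(r\kappa\log\kappa)$.

> **Algorithm 1: Debiased subspace pursuit**
>
> Every step uses a fresh batch of tasks and splits each task into two halves. The first half sets aside one example $(x,y)$ and computes a head $\widehat\omega$ from $N=\lfloor n/2\rfloor-1$ others, as in Lemma 3.3. It returns $\widehat w=B\widehat\omega$ and $\widehat g=\mathrm{clip}_\tau(y-\langle x,\widehat w\rangle)\,x$, where $\mathrm{clip}_\tau$ truncates to $[-\tau,\tau]$. The second half returns $\widehat w'$ and $\widehat g'$ in the same way.
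>
> Start from $U=\{0\}$ and repeat the following $K=\lceil\log_2(2/\varepsilon^2)\rceil$ times.
>
> 1. **Grow**, $J=\lceil\kappa\log(8\kappa)\rceil$ times. Average the symmetric part of $\widehat g\widehat g'^T$ over the batch, and add its top $r$ eigenvectors to $U$.
> 2. **Prune.** Let $\widehat M$ be the average symmetric part of $\widehat w\widehat w'^T$. Replace $U$ by the span of its top $r$ eigenvectors.
>
> Return $U$ and the last $\widehat M$.

**Theorem 4.1.** Under Assumption 3.1, Algorithm 1 achieves $\mathcal L(U)\le\varepsilon^2$ and $\|\widehat M-M\|\le2\varepsilon$ with probability at least $0.9$ in each of the following cases:

- $n\ge Cr\kappa\log\kappa$, using $m=dr^2(\kappa/\varepsilon)^C$ tasks;
- $n\ge C\sqrt\kappa\log(\kappa/\varepsilon)$, using $m=dr^2(2+\kappa^2r/n)^{C\sqrt\kappa\log(\kappa/\varepsilon)}$ tasks.

The running time is polynomial in $m,n,d$.

The proof and the parameter choices are in Appendix C. In the first case, $n$ depends on neither $d$ nor $\varepsilon$. **Hence the algorithm is consistent as tasks are added, although no task has enough examples to estimate its own covariance.**

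## 5 Overparameterized Heads Prevent the Parametric Rate

For diverse tasks we refine the output of Algorithm 1. Each fresh task supplies a $d\times r$ matrix $Y$ that estimates $g_U\omega_U^T$. With $\overline Y$ the batch average, we update
$$U\leftarrow\mathrm{range}\big(B+\overline Y(B^T\widehat MB)^{-1}\big).\tag{4}$$
The upper bounds in this section hold under Assumptions 3.1 and 3.2. Their algorithms run in time polynomial in $n$, $d$ and the stated number of tasks.

### 5.1 Underparameterized Heads

When $n\ge r+1$, the matrix $Y$ can be made unbiased up to a positive scalar. Such a bias does not move the fixed point $V$ of (4).

**Theorem 5.1.** If $n\ge r+1$ and $n\ge C\sqrt\kappa\log(\kappa/\lambda)$, then
$$m^*(\varepsilon)\le m_0\log^2(1/\varepsilon)+C\kappa^5\frac{n^2}{(n-r)^3}\cdot\frac{\sigma^2d}{\lambda\varepsilon^2},\qquad m_0=d(\kappa/\lambda)^{C\sqrt\kappa\log\kappa}.$$
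If instead $n\ge Cr\kappa\log\kappa$, the same bound holds with $m_0=d(\kappa/\lambda)^C$.

See Appendix D for the proof. For fixed $\kappa$, $n\ge2r$ and $\lambda\asymp1/r$, the leading term amounts to $O(\sigma^2dr/\varepsilon^2)$ examples in total. This is the same order as the isotropic minimax rate for the principal angle [13, 16].

### 5.2 Overparameterized Heads

With fewer examples, we build $Y$ from the debiased heads (3). Only its gradient factor needs a degree that grows with the accuracy.

**Theorem 5.2.** If $n\ge C\sqrt\kappa\log(\kappa/(\lambda\varepsilon))$, then
$$m^*(\varepsilon)\le d\,(2+\kappa^2r/n)^{C\sqrt\kappa\log(\kappa/\lambda)}\cdot\varepsilon^{-2}\,(C+Cr/n)^{\ell_\varepsilon}.$$

The proof is also in Appendix D. The last factor is the variance added by debiasing. The next theorem shows that unlimited computation cannot avoid it.

**Theorem 5.3.** Let $\sigma=1$ and $\lambda\le1/(8r)$. For every integer $\ell\ge1$ with $q^\ell\ge8\kappa^{1/4}\varepsilon$ and $24n\ell\le r$,
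$$m^*(\varepsilon)\ge\frac1{5n\sqrt\kappa}\Big(\frac r{24n\ell}\Big)^{\ell}.$$

**Corollary 5.4.** Let $\sigma=1$ and $\lambda=1/(8r)$.

- If $\varepsilon\le\kappa^{-4}$ and $C\ell_\varepsilon\le n\le r/(C\ell_\varepsilon^2)$, then
$$n^{-1}(r/n)^{c\ell_\varepsilon}\le m^*(\varepsilon)\le dr^2(r/n)^{C\ell_\varepsilon}.$$
- Fix $\kappa$, and let $r/n\to\infty$ with $\log d=o(\ell_\varepsilon)$, $\ell_\varepsilon=o(n)$ and $\log\ell_\varepsilon=o(\log(r/n))$. Then
$$\log m^*(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)\,\log(r/n)}{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}.$$

Theorem 5.3 and Corollary 5.4 are proved in Appendix E. The second regime includes, for example, $d=2r$, $n=\lceil\sqrt r\rceil$ and $\varepsilon=e^{-\log^2r}$.

### 5.3 Exactness of the Threshold

Theorem 5.3 needs $n$ to be well below $r$. The loss of the parametric rate, however, starts at $n=r$ (proof in Appendix F).

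**Theorem 5.5.** Fix $d,r,\kappa$, $\sigma>0$, $\lambda\le1/(8r)$ and $n\le r$. Then $\varepsilon^2m^*(\varepsilon)\to\infty$ as $\varepsilon\to0$.

Take $\sigma>0$, $\lambda=1/(8r)$, and $r$ large in terms of $\kappa$. **Theorems 5.1 and 5.5 then show that $m^*(\varepsilon)=O(\varepsilon^{-2})$ if and only if $n\ge r+1$.**

## 6 Conclusion

We showed that a shared linear representation can be learned efficiently from small tasks with different unknown covariances. The relevant overparameterization level is $r/n$ rather than $d/n$. Below one, the parametric rate is attainable. Well above one, each constant-factor gain in accuracy multiplies the required number of tasks by a power of $r/n$, and debiasing followed by averaging attains the optimal power.

# Appendices

## A Limitations

The inputs are Gaussian, and the algorithms are given $r$ and bounds on $\kappa,\sigma,\lambda$. Running times count arithmetic operations and eigendecompositions. The polynomial factors are not optimized. Our bounds do not match for $r/\ell_\varepsilon^2\lesssim n\le r$, and we give no algorithm when $n\le r$ and $n\ll\ell_\varepsilon$.

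## B Proof of Lemma 3.3

**Computation.** For sets $A$ of groups, define $v_\emptyset=(0,1)$ and
$$v_A=|A|^{-1}\sum_{i\in A}\big(I-P\widehat S_i/t_{|A|}\big)v_{A\setminus\{i\}}.$$
Then (3) equals $v_{\{1,\dots,\ell\}}$, and there are $2^\ell$ sets.

**Bias.** With $T_\ell$ the Chebyshev polynomial, let
$$p(t)=\prod_j\Big(1-\frac t{t_j}\Big)=T_\ell\Big(\frac{\kappa+1-2\kappa t}{\kappa-1}\Big)\Big/T_\ell\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
The denominator is at least $q^{-\ell}/2$, so $|p|\le2q^\ell$ on $[1/\kappa,1]$. The groups are independent, so $\omega_U-\mathbb E_\theta\widehat\omega=p(B^T\Sigma B)\omega_U$. The bias bound follows from (2). Comparing leading coefficients also gives
$$\prod_jt_j^{-1}\le\Big(\frac{4\kappa q}{\kappa-1}\Big)^\ell\le4^\ell.$$

**Second moment.** Let $S=\mathbb E_\theta\widehat S_i$ and $E_i=\widehat S_i-S$. We have $\|S\|\le3$, so $\|t_jI-PS\|\le4$. Pull the factor $\prod_jt_j^{-1}$ out of (3), and expand each remaining factor as $(t_jI-PS)-PE_i$.

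Each choice of $s$ positions for the $E$'s gives an $s$-linear map $F$ with
$$\|F(A_1,\dots,A_s)\|\le4^{\ell-s}\prod_j\|A_j\|.$$
Its contribution is the average of $F(E_{i_1},\dots,E_{i_s})$ over the tuples of distinct indices. There are $\ell!/(\ell-s)!\ge(\ell/e)^s$ such tuples.

The second moment of their sum depends only on the covariance of the independent centered matrices $E_i$. We may therefore replace $E_i$ by
$$H_i=S^{1/2}(N_i+N_i^T)S^{1/2}\big/\sqrt{2\lfloor N/\ell\rfloor},$$
where the $N_i$ are independent standard Gaussian matrices. The matrix $H_i$ has the same covariance as $E_i$.

A tuple of distinct indices contains an index that is absent from any given tuple with a repetition, so the two corresponding terms are orthogonal in $L^2$. With $H=\sum_iH_i$, it follows that
$$\mathbb E\Big\|\sum_{\rm distinct}F(H_{i_1},\dots,H_{i_s})\Big\|^2\le\mathbb E\|F(H,\dots,H)\|^2\le16^{\ell-s}\Big(\frac{C\ell^2(D+\ell)}N\Big)^s.$$
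The last step uses $\lfloor N/\ell\rfloor\ge N/(2\ell)$ and the standard bound $\mathbb E\|N_1\|^{2s}\le(C(D+s))^s$.

Dividing by the number of tuples and using $\ell\le N$, the average has $L^2$ norm at most $4^{\ell-s}(C+CD/N)^{s/2}$. Summing over the choices of positions bounds the $L^2$ norm of (3) by $4^\ell\big(4+\sqrt{C+CD/N}\big)^\ell$, as required.

**Least squares.** The residual is centered and independent of $B^Tx$, which gives unbiasedness. The inverse Wishart mean gives
$$\mathbb E_\theta\|\widehat\omega\|^2\le\kappa+\frac{2\kappa D}{N-D-1}\le3\kappa.\qquad∎$$

## C Proof of Theorem 4.1

Set $\eta=\varepsilon^2/(36\kappa^2)$. Call a symmetric matrix $\widehat A$ *accurate* for $A$ if $|\mathrm{tr}(P_F(\widehat A-A))|\le\eta$ for every subspace $F$ with $\dim F\le r$. This implies $\|\widehat A-A\|\le\eta$.

We first assume that each grow step is accurate for $G=\mathbb Eg_Ug_U^T$, and that each prune step is accurate for $\mathbb Eww^T$, where $w=B\omega_U$.

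**Growing.** The subspace $V'=(I-P_U)V$ has dimension at most $r$. Since $g_U\perp U$,
$$\mathcal R(U)=\mathbb E\langle g_U,(I-P_U)\beta\rangle\le\sqrt{\mathrm{tr}(P_{V'}G)\,\mathcal L(U)}.$$
By (2), $\mathrm{tr}(P_{V'}G)\ge\mathcal R(U)/\kappa$. The selected eigenspace $F$ therefore satisfies $\mathrm{tr}(P_FG)\ge\mathcal R(U)/\kappa-2\eta$.

The predictor $w+P_Fg_U$ lies in $U+F$, and $\Sigma\preceq I$ gives
$$\|e_U-P_Fg_U\|_\Sigma^2\le\|e_U\|_\Sigma^2-\|P_Fg_U\|^2.$$
Hence $\mathcal R(U+F)\le(1-1/\kappa)\mathcal R(U)+2\eta$. After $J$ steps from a subspace $U_0$,
$$\mathcal R(U)\le\frac{\mathcal L(U_0)}{8\kappa}+2\kappa\eta.$$

**Pruning.** Comparing the selected subspace $U'$ with $V$ gives
$$\mathbb E\|(I-P_{U'})w\|^2\le\mathbb E\|(I-P_V)w\|^2+2\eta\le\kappa\mathcal R(U)+2\eta.$$
Since $\beta=w+e_U$,
$$\mathcal L(U')\le4\kappa\mathcal R(U)+4\eta\le\tfrac12\mathcal L(U_0)+9\kappa^2\eta.$$
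After $K$ repetitions this bound is at most $2^{-K}+18\kappa^2\eta\le\varepsilon^2$.

In particular, $\mathbb E\|e_U\|^2\le\kappa\mathcal R(U)\le\varepsilon^2/4$ just before the last pruning. Thus
$$\|\widehat M-M\|\le\eta+2\mathbb E\|e_U\|+\mathbb E\|e_U\|^2\le2\varepsilon.$$

**Accuracy.** All the subspaces have dimension at most $D=(J+1)r$. Let $\zeta=\eta/(16\sqrt\kappa)$. Lemma 3.3 supplies heads with bias at most $\zeta$ and second moment at most $\Lambda\ge1$, as follows.

- In the first case of the theorem, use least squares, with $\Lambda=3\kappa$.
- In the second, use (3) with the least $\ell$ such that $2\sqrt\kappa q^\ell\le\zeta$. Then $\ell\le C\sqrt\kappa\log(\kappa/\varepsilon)$ and $\Lambda=(C+CD/n)^\ell$.

The residual $s=y-\langle x,\widehat w\rangle$ is Gaussian given $\theta$ and $\widehat w$, and $\mathbb E_\theta s^2\le5\Lambda$. For a unit vector $v$, clipping changes $\mathbb E_\theta s\langle x,v\rangle$ by at most
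$$\mathbb E_\theta s^2|\langle x,v\rangle|/\tau\le5\sqrt3\,\Lambda/\tau.$$
Taking $\tau=9\Lambda/\zeta$ gives $\|\mathbb E_\theta\widehat g-g_U\|\le2\zeta$.

The two halves are independent given the task. By (2), the biases of the grow and prune matrices in nuclear norm are therefore at most $8\zeta$ and $3\sqrt\kappa\zeta$. Both are at most $\eta/2$. It remains to make their fluctuations at most $\eta/(2r)$ in operator norm.

Let each batch have $m_1$ tasks, and let $\delta=1/(10K(J+1))$.

- For unit vectors $u,v$, the product $\langle u,\widehat g\rangle\langle v,\widehat g'\rangle$ has subexponential norm at most $C\tau^2$. By Bernstein's inequality and a union bound over $1/4$-nets, $m_1\ge Cr^2\tau^4\eta^{-2}(d+\log(1/\delta))$ suffices for a grow step, with probability $1-\delta$.
- We have $\mathbb E\|\widehat w\widehat w'^T\|_F^2\le\Lambda^2$. By Chebyshev's inequality, $m_1\ge4r^2\Lambda^2/(\eta^2\delta)$ suffices for a prune step, with probability $1-\delta$.

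All the steps are then accurate with probability at least $0.9$. They use at most $dr^2(\kappa/\varepsilon)^C\Lambda^4$ tasks in total, which gives both stated bounds. In the second case $2^\ell\le m$, so the running time is polynomial. ∎

## D Proofs of Theorems 5.1 and 5.2

### D.1 Auxiliary Lemma

Set $\varepsilon_0=\lambda/(100\kappa^{3/2})$ and $\zeta=\varepsilon/(32\kappa)$.

**Lemma D.1.** Suppose that $\mathcal L(U)\le\varepsilon_0^2$ initially, and that $\|\widehat M-M\|\le2\varepsilon_0$. Suppose that for every $r$-dimensional $U$, the matrix $Y$ has columns in $U^\perp$ and satisfies
$$\mathbb E_\theta Y=\pi\,(g_U+b)(\omega_U+b')^T,\qquad\mathbb E\|Y\|_F^2\le v_0+v_1\mathcal L(U).$$
Here $v_1\ge1$, and the task-dependent quantities obey $\pi\in[1/2,1]$, $\|b\|\le\zeta$ and $\|b'\|\le\varepsilon_0$. Then iterating (4) reaches $\mathcal L(U)\le\varepsilon^2$ with probability at least $0.9$, using at most
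$$C\kappa^4\lambda^{-1}\big(v_0\varepsilon^{-2}+v_1\log^2(1/\varepsilon)\big)$$
tasks.

*Proof.* Consider one round that starts with $L=\mathcal L(U)\le\varepsilon_0^2$. By (1), $B^TP_VB\succeq I/2$. So $V$ is the graph of a linear map $\Delta:\mathbb R^r\to U^\perp$, meaning that $\beta=Ba+\Delta a$ with $a=B^T\beta$. Put
$$A=\mathbb Eaa^T\succeq\tfrac\lambda2I,\qquad\tilde a=A^{-1/2}a,\qquad Z=\Delta A^{1/2},\qquad\Psi=A^{1/2}(B^T\widehat MB)^{-1}A^{1/2}.$$
Then $\|Z\|_F^2=L$. Since $A=B^TMB$ and $4\varepsilon_0/\lambda\le0.02/\kappa$, we have $\|\Psi-I\|\le0.03/\kappa$.

The updated subspace $U'$ has dimension $r$ and contains $Ba+\overline Y(B^T\widehat MB)^{-1}a$. Therefore
$$\sqrt{\mathcal L(U')}\le\|Z-\overline YA^{-1/2}\Psi\|_F.$$

The vector $B(\omega_U-a)$ is the $\Sigma$-orthogonal projection of $\Delta a$ onto $U$. Hence $\|\omega_U-a\|\le\sqrt\kappa\|\Delta a\|$ and $g_U=\Sigma_\perp\Delta a$, where
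$$\Sigma_\perp=\Sigma-\Sigma B(B^T\Sigma B)^{-1}B^T\Sigma.$$
For $z\perp U$, the form $z^T\Sigma_\perp z=\min_{w\in U}\|z-w\|_\Sigma^2$ lies between $\|z\|^2/\kappa$ and $\|z\|^2$.

Define $\mathcal H(Z)=\mathbb E[\pi\Sigma_\perp Z\tilde a\tilde a^T]$ on matrices with columns in $U^\perp$. This operator is self-adjoint. Since $\mathbb E\tilde a\tilde a^T=I$, its spectrum lies in $[1/(2\kappa),1]$. We can now write
$$(\mathbb EY)A^{-1/2}=\mathcal H(Z)+\mathbb E[\pi b\tilde a^T]+\mathbb E\big[\pi(g_U+b)(\omega_U-a+b')^T\big]A^{-1/2}.$$
By Bessel's inequality, the second term has Frobenius norm at most $\zeta$. By Cauchy–Schwarz, the third has Frobenius norm at most
$$(\sqrt L+\zeta)(\sqrt{\kappa L}+\varepsilon_0)\sqrt{2/\lambda}\le0.03(\sqrt L+\zeta)/\kappa.$$
Combining these bounds,
$$\sqrt{\mathcal L(U')}\le\Big(1-\frac1{4\kappa}\Big)\sqrt L+2\zeta+\frac2{\sqrt\lambda}\|\overline Y-\mathbb EY\|_F.\tag{5}$$

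Let $\varepsilon_j=\varepsilon_0(1-1/(8\kappa))^j$, and run one round for each $j\ge0$ with $\varepsilon_j>\varepsilon$. There are $J'\le8\kappa\log(1/\varepsilon)$ rounds, and $\sum_j\varepsilon/\varepsilon_j\le8\kappa$. In round $j$ use $m_j$ tasks, where
$$\delta_j=\frac{\varepsilon}{160\kappa\varepsilon_j}+\frac1{20J'},\qquad m_j=\Big\lceil\frac{1024\kappa^2(v_0+v_1\varepsilon_j^2)}{\lambda\varepsilon_j^2\delta_j}\Big\rceil.$$
If $L\le\varepsilon_j^2$, Chebyshev's inequality bounds the last term of (5) by $\varepsilon_j/(16\kappa)$ with probability $1-\delta_j$. On this event, $\mathcal L(U')\le\varepsilon_{j+1}^2$. Finally, $\sum_j\delta_j\le0.1$, and summing the $m_j$ gives the claimed count. ∎

In both proofs below, the initial $U$ and $\widehat M$ come from Theorem 4.1 at accuracy $\varepsilon_0$. The overall success probability is at least $0.8$. Factors of $r$ are absorbed using $r\le1/\lambda$.

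### D.2 Proof of Theorem 5.1

Let $\Phi=XB$ and $k=n-r$. Let $\Pi=I-\Phi\Phi^+$, which is almost surely a projector of rank $k$. Define
$$Y=\mathbf 1\big\{\|\Phi^+\|\le6\sqrt{\kappa n}/k\big\}\;\frac{X^T\Pi\mathbf y}{k}\,(\Phi^+\mathbf y)^T.$$
Its columns lie in $U^\perp$ because $\Phi^T\Pi=0$.

A standard Gaussian $n\times r$ matrix $N$ with $n>r\ge2$ satisfies $\mathbb E\|N^+\|\le e\sqrt n/(n-r)$ [6, Proposition A.4]. By Markov's inequality, the indicator has probability $\pi\ge1/2$ given the task.

Let $\tilde x$ and $\tilde y$ be the residuals of $x$ and $y$ after population regression on $B^Tx$. They are jointly Gaussian and independent of $B^Tx$, with
$$\mathrm{Cov}(\tilde x)=\Sigma_\perp,\qquad\mathbb E_\theta\tilde x\tilde y=g_U,\qquad\mathbb E_\theta\tilde y^2=\sigma^2+\|e_U\|_\Sigma^2.$$
Condition on $\Phi$. By rotation invariance, $X^T\Pi\mathbf y$ is distributed as a sum of $k$ independent copies of $\tilde x\tilde y$. It is also independent of $\Phi^+\mathbf y$, whose mean is $\omega_U$. Thus $\mathbb E_\theta Y=\pi g_U\omega_U^T$.

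The factor $X^T\Pi\mathbf y/k$ has conditional second moment at most $2\|g_U\|^2+d(\sigma^2+\|e_U\|_\Sigma^2)/k$. When the indicator is one, $\Phi^+\mathbf y$ has conditional second moment at most $\kappa+2r\|\Phi^+\|^2\le73\kappa n^2/k^2$.

Since $n/k\le r+1$, Lemma D.1 applies with
$$b=b'=0,\qquad v_0=73\kappa\sigma^2dn^2/k^3,\qquad v_1=C\kappa dr^2.$$
Adding the cost of the relevant case of Theorem 4.1 proves the theorem. ∎

### D.3 Proof of Theorem 5.2

Compute two heads $\widehat\omega,\widehat\omega'$ by (3), from disjoint sets of $\lfloor n/2\rfloor-1$ examples. Use the least degrees $\ell,\ell'$ for which Lemma 3.3 bounds their biases by $\zeta$ and $\varepsilon_0$, respectively. Then
$$\ell+\ell'\le\ell_\varepsilon+C\sqrt\kappa\log(\kappa/\lambda).$$
With one further example, set
$$Y=(y-\langle x,B\widehat\omega\rangle)\,(I-P_U)x\,\widehat\omega'^T.$$
By independence, $\mathbb E_\theta Y$ has the form required in Lemma D.1, with $\pi=1$ and $b=(I-P_U)\Sigma B(\omega_U-\mathbb E_\theta\widehat\omega)$. Lemma 3.3 and Gaussian fourth moments give
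$$\mathbb E\|Y\|_F^2\le15d\,(C+Cr/n)^{\ell+\ell'}.$$
Apply Lemma D.1 with this value of $v_0$ and with $v_1=1$, and add the cost of the second case of Theorem 4.1. ∎

## E Proofs of Theorem 5.3 and Corollary 5.4

We construct two task distributions, indexed by $s\in\{+1,-1\}$. Their representations differ, but the sign $s$ is visible only through a chain of $\ell$ random rotations.

### E.1 The Two Task Distributions

Let $h=\lfloor r/2\rfloor$ and $p=\lfloor(r-h)/\ell\rfloor$, so that $p\ge r/(4\ell)\ge6n$. Let $\rho=\frac12\sqrt{1-1/\kappa}$, and note that $\rho^2(q+1/q)=2\rho^2+1/\kappa$.

A task independently draws a uniform unit vector $u\in\mathbb R^h$, Haar orthogonal matrices $O_1,\dots,O_\ell$ on $\mathbb R^p$, and a Haar orthogonal matrix $\Theta$ on $\mathbb R^{r-h}$. Fix a unit vector $b_0\in\mathbb R^p$, and put $b_i=O_ib_{i-1}$.

For each example, draw independent standard Gaussian vectors $z_0,\dots,z_\ell,\xi_1,\dots,\xi_\ell$ in $\mathbb R^p$ and standard Gaussian scalars $z',\xi'$. Set
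$$x^{(i)}=\rho(z_i-O_iz_{i-1})+\kappa^{-1/2}\xi_i,\qquad t=\rho\big(\sqrt{1-q}\,z'-\langle z_\ell,b_\ell\rangle\big)+\kappa^{-1/2}\xi'.$$
The input $x$ consists of four blocks:

1. A standard Gaussian vector $x^{\rm first}\in\mathbb R^h$.
2. The vector $(x^{(1)},\dots,x^{(\ell)})$, padded with standard Gaussians to dimension $r-h$ and multiplied by $\Theta$.
3. The vector $s\,t\,u\in\mathbb R^h$, plus a standard Gaussian vector in $u^\perp$.
4. Standard Gaussians in the remaining $d-r-h$ coordinates.

**Covariance.** The vector $(x^{(1)},\dots,x^{(\ell)},t)$ is $\rho$ times the difference of two contractions applied to $(z_0,\dots,z_\ell,z')$, plus white noise of variance $1/\kappa$. Hence $\kappa^{-1}I\preceq\Sigma\preceq(4\rho^2+1/\kappa)I=I$.

**Regression vector.** Put $\chi_i=\langle z_i,b_i\rangle$. Put $t_i=\langle x^{(i)},b_i\rangle$ for $i\le\ell$, and $t_{\ell+1}=t$. The components of $x$ orthogonal to these $\ell+1$ directions are independent of $(\chi_0,t_1,\dots,t_{\ell+1})$.

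The covariance $T$ of $(t_1,\dots,t_{\ell+1})$ is tridiagonal. Its off-diagonal entries are $-\rho^2$. Its diagonal entries are $\rho^2(q+1/q)$, except for the last, which is $\rho^2/q$. The covariance of this vector with $-\chi_0$ is $(\rho,0,\dots,0)$.

The vector $w$ with entries $w_i=q^i/\rho$ solves $Tw=(\rho,0,\dots,0)$. Therefore
$$\mathbb E_\theta[-\chi_0\mid x]=\sum_{i=1}^{\ell+1}w_it_i.$$
Let $\alpha=1/(2\|w\|)$, which is at most $\rho/(2q)\le3/4$. Define
$$y=\tfrac12\langle x^{\rm first},u\rangle-\alpha\chi_0+\xi'',$$
where the independent Gaussian $\xi''$ brings the conditional variance of $y$ given $x$ up to 1. The regression vector is
$$\beta=\big(u/2,\ \ \alpha\Theta(w_1b_1,\dots,w_\ell b_\ell,0),\ \ s\delta u,\ \ 0\big),\qquad\delta=\alpha w_{\ell+1}.$$
It satisfies $\|\beta\|^2=1/2$ and $\delta^2\le1/8$. Moreover,
$$\delta\ge\tfrac12q^\ell\sqrt{1-q^2}\ge\tfrac12q^\ell\kappa^{-1/4}\ge4\varepsilon.$$

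**Separation.** Every such $\beta$ lies in the $r$-dimensional subspace
$$V_s=\{(v,v',2s\delta v,0):v\in\mathbb R^h,\ v'\in\mathbb R^{r-h}\}.$$
The second block of $\beta$ is spherically symmetric and independent of $u$, and its squared norm is at least $1/8$. Thus $M\succeq P_{V_s}/(8r)$, and both assumptions hold.

The subspaces $V_+$ and $V_-$ have $h$ principal angles with sine $4\delta/(1+4\delta^2)\ge8\delta/3$. As $h\ge r/3$, this gives $\|P_{V_+}-P_{V_-}\|_F^2>4r\delta^2$. By (1), every $r$-dimensional $U$ has loss greater than $\delta^2/16\ge\varepsilon^2$ under at least one sign.

A successful learner therefore identifies $s$ with probability at least $2/3$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence between the two laws of one task's data. Pinsker's inequality gives
$$m\cdot\mathrm{KL}\ge2/9.\tag{6}$$

### E.2 Attenuation along the Chain

Let $Z_i\in\mathbb R^{n\times p}$ collect the $n$ copies of $z_i$ in one task. Let $\mathcal G$ consist of $u$, $\Theta$, all the matrices $Z_i$ and $Z_{i-1}O_i^T$, and all the remaining Gaussians except the copies of $z'$ and $\xi'$.

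The law of $\mathcal G$ does not depend on $s$. The data are a fixed function of $\mathcal G$ and of the $n$ values of $s\,t$. Given $\mathcal G$ and $b_\ell$, these values have the law
$$\mathcal N\big(-\rho Z_\ell(sb_\ell),\ \rho^2(1/q-1)I_n\big).\tag{7}$$

Let $P_i$ project onto the row space of $Z_{i-1}$. Given $\mathcal G$, the matrices $O_i$ are independent, and each is uniform subject to the known value of $O_iP_i$. So $(sb_i)_i$ is conditionally a Markov chain that starts at $sb_0$ and has transitions
$$b\ \mapsto\ O_iP_ib+\|(I-P_i)b\|\,\psi_i,$$
where $\psi_i$ is a uniform unit vector orthogonal to the range of $O_iP_i$.

Couple the chains $b_i^+$ and $b_i^-$ started at $\pm b_0$ by giving them the same $\psi_i$. With $D_i=b_i^+-b_i^-$,
$$\|D_i\|^2=\|P_iD_{i-1}\|^2+\Big(\sqrt{1-\|P_ib_{i-1}^+\|^2}-\sqrt{1-\|P_ib_{i-1}^-\|^2}\Big)^2\le\|D_{i-1}\|^2.$$
If both $\|P_ib_{i-1}^\pm\|^2\le1/2$, the second summand is at most the first, because $\sqrt{1-x^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$.

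We now average over $\mathcal G$ as well. The projector $P_i$ is independent of $(b_{i-1}^+,b_{i-1}^-)$ and satisfies the overparameterization identity $\mathbb EP_i=(n/p)I$. By Markov's inequality, the condition above fails with probability at most $4n/p$. Therefore
$$\mathbb E\|D_i\|^2\le\frac{6n}p\,\mathbb E\|D_{i-1}\|^2,\qquad\text{and so}\qquad\mathbb E\|D_\ell\|^2\le4\Big(\frac{6n}p\Big)^\ell.$$

The matrix $Z_\ell$ is independent of $D_\ell$. Data processing and joint convexity of the divergence, applied to (7), give
$$\mathrm{KL}\le\frac{\mathbb E\|Z_\ell D_\ell\|^2}{2(1/q-1)}\le n(\sqrt\kappa-1)\Big(\frac{6n}p\Big)^\ell\le n\sqrt\kappa\Big(\frac{24n\ell}r\Big)^\ell.$$
Together with (6), this proves Theorem 5.3. ∎

### E.3 Proof of Corollary 5.4

For the first claim, $\varepsilon\le\kappa^{-4}$ implies $\ell_\varepsilon\ge\max\{5,\sqrt\kappa\}$ and $\sqrt\varepsilon\ge8\kappa^{1/4}\varepsilon$. So $\ell=\lfloor\ell_\varepsilon/2\rfloor\ge2$ is admissible in Theorem 5.3. Both $24\ell$ and $5\sqrt\kappa$ are at most $\sqrt{r/n}$, which gives $n\,m^*(\varepsilon)\ge(r/n)^{(\ell-1)/2}$. The upper bound is the second case of Theorem 4.1, since $\kappa\le r/n$.

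For the second claim, the largest $\ell$ with $q^\ell\ge8\kappa^{1/4}\varepsilon$ is $\ell_\varepsilon-O(1)$, and eventually $24n\ell\le r$. Theorem 5.3 gives
$$\log m^*(\varepsilon)\ge\ell\big(\log(r/n)-\log(24\ell)\big)-O(\log d).$$
Theorem 5.2 applies because $\log r=o(\ell_\varepsilon)$ and $\ell_\varepsilon=o(n)$. It gives
$$\log m^*(\varepsilon)\le\ell_\varepsilon\log(r/n)+O\big(\ell_\varepsilon+\log d\cdot\log(r/n)\big).$$
Both bounds equal $(1+o(1))\,\ell_\varepsilon\log(r/n)$. ∎

## F Proof of Theorem 5.5

We show that, to first order, a rotation of $V$ can be hidden by reweighting the tasks.

**A family of task distributions.** Let $B$ consist of the first $r$ coordinate vectors, and let $B_t=B+t\,e_{r+1}e_1^T$, with $e_1\in\mathbb R^r$. Let $\mu$ be the uniform distribution on the open set
$$\{(a,\Sigma):\ \|a\|<3/4,\ \ \kappa^{-1}I\prec\Sigma\prec I\}.$$
For a bounded function $\phi$ with $\int\phi\,d\mu=0$, draw $(a,\Sigma)$ from $(1-t\phi)\,d\mu$ and put $\beta=B_ta$. Under $\mu$ we have $\mathbb Eaa^T=\frac{9}{16(r+2)}I\succeq\frac1{4r}I$. Hence Assumptions 3.1 and 3.2 hold with $\lambda=1/(8r)$ for small $t$.

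The joint law of $(a,\Sigma,X,\mathbf y)$ is differentiable in quadratic mean at $t=0$. Its score is $\dot s-\phi$, where
$$\dot s=\sigma^{-2}a_1\,e_{r+1}^T(X^T\mathbf y-X^TXBa).$$
Differentiability in quadratic mean passes to any statistic, and the score of the statistic is the conditional expectation of the original score [11]. So the density $p_t$ of one task's data satisfies
$$\int(\sqrt{p_t}-\sqrt{p_0})^2=\frac{t^2}4\,\mathbb E\big(\mathbb E[\dot s-\phi\mid X,\mathbf y]\big)^2+o(t^2).\tag{8}$$

**The coefficient in (8) can be made arbitrarily small.** At $t=0$, the laws of the data given $(a,\Sigma)$ form an exponential family with sufficient statistic $\mathcal T=(X^TX,\,B^TX^T\mathbf y)$. Its natural parameter
$$\Big(-\tfrac12\big(\Sigma^{-1}+\sigma^{-2}Baa^TB^T\big),\ \ \sigma^{-2}a\Big)$$
maps the support of $\mu$ diffeomorphically onto an open set.

Since $n\le r$, the matrix $XB$ almost surely has full row rank. Consequently,
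$$X^T\mathbf y=X^TXB\,(B^TX^TXB)^+\,B^TX^T\mathbf y$$
is a function of $\mathcal T$. It follows that $\bar s=\mathbb E[\dot s\mid X,\mathbf y]$ and every $\mathbb E[\phi\mid X,\mathbf y]$ are functions of $\mathcal T$.

Project $\bar s$ onto the $L^2$ closure of $\{\mathbb E[\phi\mid X,\mathbf y]:\phi\text{ bounded}\}$, and let $f$ be the residual. It is a function of $\mathcal T$, and orthogonality gives $\mathbb E[f\mid a,\Sigma]=0$ for $\mu$-almost every $(a,\Sigma)$.

Up to a positive factor, this conditional expectation is a Laplace transform in the natural parameter. It converges absolutely on a dense subset of the open parameter set, and hence on all of it by convexity. It is analytic there and vanishes almost everywhere, so uniqueness of Laplace transforms gives $f=0$.

Thus $\bar s$ lies in the closure. Since $\mathbb E\bar s=0$, the approximating functions $\phi$ can be centered. For every $\gamma>0$ we can therefore choose $\phi$ so that (8) is at most $\gamma t^2$ for all small $t$.

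**Testing.** Take $t=9\sqrt r\,\varepsilon$. The projectors onto the ranges of $B_t$ and $B$ are at squared Frobenius distance $2t^2/(1+t^2)\ge t^2$. By (1), every $r$-dimensional subspace has loss at least $t^2/(64r)>\varepsilon^2$ under one of the two task distributions.

A successful learner thus forces the total variation distance between $p_t^{\otimes m}$ and $p_0^{\otimes m}$ to be at least $1/3$. The square of this distance is at most $m\int(\sqrt{p_t}-\sqrt{p_0})^2\le m\gamma t^2$. Hence $\varepsilon^2m^*(\varepsilon)\ge1/(729\,r\gamma)$ for all small $\varepsilon$. Since $\gamma$ is arbitrary, the theorem follows. ∎
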